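# A minimax theory of synthetic control with unknown interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many synthetic control studies one cannot say which donors the intervention has affected, only that at most $s$ of the $N$ donors are affected. We determine the cost of this ignorance, measured by the shortest confidence interval that is valid for all such patterns and all effect sizes. In a Gaussian factor model, one explicit function of the loadings characterizes this length for every $N$ and every loading matrix, up to constants and an arbitrarily small relative change in $s$. When $s/N\to p\in(0,1/2)$, we find the exact asymptotic length and attain it with estimated loadings, even from one post-intervention period. With a common time effect, error variance $\sigma^2$ and $T_1$ post-intervention periods, the unavoidable bias is $\sigma\arcsin\{p/(1-p)\}/(T_1\log N)^{1/2}$. A majority of valid controls thus suffices for oracle precision on a single treated unit, and this conclusion extends to unknown non-Gaussian error laws. When $N$ and $T_1$ are fixed and the loadings on $r$ factors are in general position, bounded valid intervals exist exactly when $N\ge 2s+r$.

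## 1 Introduction

The synthetic control method (Abadie et al., 2010) predicts the untreated outcome of a treated unit from a pool of donors. The prediction is biased if the intervention also reaches the donors. Most remedies model the interference or name the affected units (Cao and Dowd, 2019; Di Stefano and Mellace, 2024). Others bound the effect under linear restrictions on the spillovers (Wei, 2026).

He et al. (2024) showed that a bound on the number of affected donors can be enough. They estimate factor loadings before the intervention and treat the effects as outliers in a regression on these loadings. With $N$ fixed, they allow a minority of affected donors, but they need a long post-intervention period and effects large enough for consistent selection. With $N$ large, they allow a short post-intervention period, but only $o(N)$ donors may be appreciably affected. They leave open the case of fixed $N$ and a fixed post-intervention period, and they give no lower bounds. It is therefore not known which restrictions belong to the problem and which to the estimators.

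In this paper, we determine how much such a bound allows one to learn. The central idea is that interference can conceal a shift of the factors, at a cost that can be computed donor by donor. Two factor values can be distinguished, roughly, when the total cost exceeds $2s$. Our main results are Theorem 2, which turns this into finite-sample upper and lower bounds for arbitrary loadings, and Theorem 3, which gives the exact minimax length when $s$ is proportional to $N$. Theorem 4 replaces the $o(N)$ condition by a majority condition for independent errors with unknown laws. Theorem 1, which is elementary, gives valid inference in the open fixed-$N$ case.

The closest earlier theory concerns the location model of Efron (2004), in which there is one factor and all loadings are equal. Building on the Fourier method of Cai and Jin (2010), Kotekal and Gao (2025) found its minimax rate, which is $(\log N)^{-1/2}$ at a constant outlier fraction. Wang et al. (2026) study adaptive intervals in that model, and Diakonikolas et al. (2026b) treat other known error laws. We use the deconvolution idea from this literature. For regression with outlying responses, rates are known under Gaussian random designs and stronger forms of contamination (Dalalyan and Thompson, 2019; Diakonikolas et al., 2026a). To our knowledge, the characterization for arbitrary designs is new, and the exact constant is new even in the location model.

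Section 2 sets out the model. Sections 3, 4 and 5 treat fixed, arbitrary and large $N$, and Section 6 discusses limitations. All proofs are in the Supplementary Material.

We write $\|\cdot\|$ for the Euclidean norm, $\iota$ for the imaginary unit, $\Phi$ for the standard normal distribution function, and $z_a=\Phi^{-1}(1-a)$. The level $\alpha\in(0,1/2)$ is fixed. Constants $C$ may change from line to line.

## 2 Factor model with a bound on interference

Unit $0$ is the target and units $1,\dots,N$ are donors. They are observed for $T_0$ periods before the intervention and $T_1$ periods after it. A bar denotes a post-intervention average.

**Assumption 1 (Factor model).** $Y_{it}=\beta_{it}1(t>T_0)+\lambda_i^\top f_t+\varepsilon_{it}$. The loadings $\lambda_i\in\mathbb R^r$, factors $f_t$ and effects $\beta_{it}$ are nonrandom. The errors have mean zero and variances $\sigma_i^2>0$.

**Assumption 2 (Extent of interference).** At most $s$ of $\bar\beta_1,\dots,\bar\beta_N$ are nonzero, where $s\ge1$ is given.

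Both assumptions hold throughout. The estimand is $\bar\beta_0$. Unit $0$ may be a treated unit, or an untreated unit whose interference effect is of interest. It may also be the average of many treated units, in which case $\sigma_0$ is small. "Uniformly" will mean uniformly over all effects satisfying Assumption 2. No lower or upper bound is placed on their sizes.

Optimality is studied under the following benchmark.

**Assumption 3 (Gaussian errors).** The $\varepsilon_{it}$ are independent and normal.

Put $Z_0=T_1^{1/2}\bar Y_0$, $g=T_1^{1/2}\bar f$ and $\theta=T_1^{1/2}\bar\beta_0$. For $i\ge1$, put $Z_i=T_1^{1/2}\bar Y_i/\sigma_i$ and $x_i=\lambda_i/\sigma_i$. Then

$$
Z_0=\lambda_0^\top g+\theta+\sigma_0e_0,\qquad Z_i=x_i^\top g+b_i+e_i\quad(1\le i\le N), \tag{1}
$$

where at most $s$ of the $b_i$ are nonzero. Under Assumption 3 the $e_i$ are independent standard normal. Define

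$$
L^*=\inf\Big\{\ell:\ \text{some }\hat\theta\text{ has }\inf_{g,\theta,b}P(|\hat\theta-\theta|\le \ell/2)\ge1-\alpha\Big\}.
$$

If loadings and variances are known, the rest of the panel carries no information about $(g,\theta,b)$. The minimax length for $\bar\beta_0$ is then $L^*/T_1^{1/2}$. Lower bounds on it also apply when loadings and variances must be estimated.

## 3 Methodology for the fixed-$N$ setting

Let $N$ and $T_1$ be fixed and let $T_0\to\infty$.

**Assumption 4.** (i) Any $r$ or fewer of $\lambda_0,\dots,\lambda_N$ are linearly independent. (ii) The factors are bounded, and the error vectors are strictly stationary and ergodic. (iii) Pre-intervention factor analysis gives $\hat\lambda_i-R\lambda_i=o_p(1)$ and $\hat\sigma_i-\sigma_i=o_p(1)$ for an orthogonal matrix $R$.

The following procedure does not try to select the valid controls.

- Step 1. For each set $U$ of $2s$ donors, let $\hat w_U$ minimize $\sum_i\hat\sigma_i^2w_i^2$ among donor weights that vanish on $U$ and satisfy $\sum_iw_i\hat\lambda_i=\hat\lambda_0$. Put $\hat\beta_U=\bar Y_0-\sum_i\hat w_{U,i}\bar Y_i$.
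- Step 2. Compute $\max_U|\hat\beta_U|$ with each pre-intervention window of length $T_1$ in place of the post-intervention period. Let $\hat q$ be the empirical $(1-\alpha)$-quantile of these values.
- Step 3. Report $\hat{\mathcal I}=\bigcup_{|A|=s}\bigcap_{U\supset A}[\hat\beta_U-\hat q,\hat\beta_U+\hat q]$.

Let $w_U$ denote the weights computed from the true loadings and variances.

**Theorem 1.** *Suppose Assumption 4 holds.*

*(i) If $N\ge2s+r$ and $\max_U|\bar\varepsilon_0-\sum_iw_{U,i}\bar\varepsilon_i|$ has a continuous distribution, then $P(\bar\beta_0\in\hat{\mathcal I})\ge1-\alpha-o(1)$ uniformly. The diameter of $\hat{\mathcal I}$ is at most $2\hat q=O_p(1)$.*

*(ii) If $N<2s+r$, there are observationally equivalent parameters whose values of $\bar\beta_0$ are arbitrarily far apart.*

The errors may be non-Gaussian and serially dependent. The construction combines known devices: unions over candidate invalid sets (Kang et al., 2022), estimators valid on pairs of models (Cai and Low, 2004), and end-of-sample calibration (Andrews, 2003). The count $2s$ is the usual one in sparse recovery (Donoho and Elad, 2003). The harder question is how short an interval can be.

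## 4 Methodology for an arbitrary panel

### 4.1 The cost of concealing a factor shift

Define

$$
c(u)=\frac{2\sin\{\min(|u|,\pi)/2\}}{1+\sin\{\min(|u|,\pi)/2\}}.
$$

This function is concave and nondecreasing on $[0,\infty)$. It satisfies $c(u)\sim|u|$ at zero, $|u|/\pi\le c(u)\le|u|$ for $|u|\le\pi$, and $c(u)=1$ for $|u|\ge\pi$.

To see its role, suppose two factor values give a donor untreated means that differ by $v$. Suppose also that noise hides all frequencies above $\Omega$. The two values look alike if the donor receives a suitable random effect with probability $c(\Omega v)/2$ under each of them (Lemma S.2). The appropriate frequency depends on $v$. For $m>0$, put

$$
\nu_m(v)=\{\tfrac12\log(1+m^2v^2)\}^{1/2},\qquad \psi_m(v)=c\{v\,\nu_m(v)\},\qquad \Psi_m(\delta)=\sum_{i=1}^N\psi_m(x_i^\top\delta).
$$

The largest change in the counterfactual that can be concealed at total cost $k$ is

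$$
W(k)=\sup\{\lambda_0^\top\delta:\ \Psi_s(\delta)\le k\}\in[0,\infty].
$$

**Theorem 2.** *Suppose Assumption 3 holds and $\eta\in(0,1)$. There is a constant $C$, depending only on $(r,\alpha,\eta)$, such that for all $N$, $s$, loadings and variances,*

$$
\max\big\{2z_{\alpha/2}\sigma_0,\ C^{-1}W\big((2-\eta)s\big)\big\}\ \le\ L^*\ \le\ 2z_{(1-\eta)\alpha/2}\,\sigma_0+C\,W\big((2+\eta)s\big).
$$

There is no condition on rank, leverage or conditioning, and no logarithmic factor is lost. This matters in synthetic control, where a few donors often carry most of the information.

For small $s$, the answer has a direct interpretation. Let

$$
\mathrm{se}(2s)=\max_{|U|\le2s}\min\Big\{\|w\|:\ \sum_iw_ix_i=\lambda_0,\ w_i=0\text{ for }i\in U\Big\},
$$

with $\min\emptyset=\infty$. This is the standard error of the best synthetic control after the most damaging deletion of $2s$ donors.

**Corollary 1.** *Under Assumption 3, $L^*$ is of order $\sigma_0+\mathrm{se}(2s)$, with constants depending only on $(r,s,\alpha)$.*

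For large $s$, small effects matter too. If $r=1$, $x_i=\lambda_0=1$ and $s\le N/4$, solving $N\psi_s(\delta)=(2\pm\eta)s$ gives the order $N^{-1/2}+(s/N)\{\log(e+s^2/N)\}^{-1/2}$. This recovers the rate of Kotekal and Gao (2025) in that range.

### 4.2 Estimation and inference

The procedure compares factor values in pairs, following the testing approach to estimation (Birgé, 2006). Its inputs are cutoffs $\Omega_i\ge0$, a ratio $\rho\in(0,1)$, a threshold $k>0$, and working characteristic functions $\chi_i$ for the errors. By default $\chi_i(\omega)=e^{-\omega^2/2}$. Put $D(\delta)=\sum_ic(\Omega_ix_i^\top\delta)$.

- Step 1. For candidates $g$ and $h$, let $v_i=x_i^\top(h-g)$. Let $\omega_i$ be the largest of $\Omega_i,\rho\Omega_i,\rho^2\Omega_i,\dots$ with $\omega_i|v_i|\le\pi$. Compute
$$
S(g,h)=\sum_{i=1}^N\frac{\operatorname{sgn}(v_i)}{1+\sin(\omega_i|v_i|/2)}\operatorname{Im}\frac{\exp[\iota\omega_i\{Z_i-x_i^\top(g+h)/2\}]}{\chi_i(\omega_i)}.
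$$
- Step 2. Retain $g\in\mathbb Q^r$ if $S(g,h)<0$ for every $h\in\mathbb Q^r$ with $D(h-g)>k$. Let $I$ be the smallest closed interval containing all retained values of $\lambda_0^\top g$. Set $I=\{0\}$ if there are none.
- Step 3. Let $\hat\theta$ be $Z_0$ minus the midpoint of $I$, and put $\hat\beta_0=\hat\theta/T_1^{1/2}$.

Rational candidates are used only to ensure measurability.

**Proposition 1.** *The length of $I$ is at most $2\hat B$, where $\hat B=\frac12\sup\{\lambda_0^\top\delta:D(\delta)\le k\}$.*

*Suppose the donor errors in (1) are independent with characteristic functions $\varphi_i$. Suppose the inputs are nonrandom and that, for all $i$ and $u\in[0,1]$,*

$$
\Big|\frac{\varphi_i(u\Omega_i)}{\chi_i(u\Omega_i)}-1\Big|\le\tau,\qquad \frac{1-|\varphi_i(u\Omega_i)|^2}{|\chi_i(u\Omega_i)|^2}\le u^2V_i .
$$

*Let $b\in\mathbb R^N$ satisfy $\Delta:=\rho k/2-\sum_i\min(1,\Omega_i|b_i|)-N\tau>0$. Then, for an absolute constant $C$,*

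$$
P(\lambda_0^\top g\notin I)\le\frac{C\,(r\sum_iV_i)^{1/2}}{(1-\rho)\Delta}.
$$

For standard normal errors, convexity allows $\tau=0$ and $V_i=e^{\Omega_i^2}-1$. The proposition does not require $b$ to be sparse. It therefore also covers dense weak interference and errors in the estimated loadings.

## 5 Methodology for the large-$N$ setting

### 5.1 The exact minimax length

Now let $N\to\infty$ with $\lambda_0\ne0$ fixed. Both $\sigma_0$ and $T_1\ge1$ may depend on $N$.

**Assumption 5 (Proportional interference).** (i) $s/N\to p>0$. (ii) For $i\ge1$, the quantities $\|\lambda_i\|$, $\sigma_i$ and $1/\sigma_i$ are uniformly bounded, and the empirical distribution of the $x_i$ converges weakly to $\mu$. (iii) $\mu\{x:x^\top\delta\ne0\}>2p$ for every $\delta\ne0$.

**Assumption 6 (First stage).** The factors are bounded and $T_1(\log N)^4=o(T_0)$. For an orthogonal matrix $R$, the pre-intervention estimates satisfy

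$$
\max_{0\le i\le N}\big(\|\hat\lambda_i-R\lambda_i\|+|\hat\sigma_i/\sigma_i-1|\big)=O_p\{(\log N/T_0)^{1/2}\}.
$$

If $\mu$ gives no mass to hyperplanes through the origin, Assumption 5(iii) says only that $p<1/2$. The rate in Assumption 6 is the one obtained for likelihood-based factor analysis by Wang et al. (2017) and He et al. (2024) under their regularity conditions.

Define

$$
\kappa=\max\Big\{\lambda_0^\top\delta:\int c(x^\top\delta)\,d\mu(x)\le2p\Big\},\qquad B_N=\frac{\kappa}{2(\log N)^{1/2}}.
$$

Let $Q_\alpha(B,\sigma)$ be the $(1-\alpha)$-quantile of $|\mathcal N(B,\sigma^2)|$, the usual critical value for an estimator with bias at most $B$ (Donoho, 1994).

We run the procedure of Section 4.2 with $\hat\lambda_i,\hat\sigma_i$ in place of $\lambda_i,\sigma_i$, and with

$$
\Omega_i=\Omega,\qquad \rho=1-\gamma,\qquad k=2(s+\gamma N)/\rho. \tag{2}
$$

**Theorem 3.** *Suppose Assumptions 3 and 5 hold, and put $\ell_N=2Q_\alpha(B_N,\sigma_0)/T_1^{1/2}$.*

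*(i) Every fixed-length interval for $\bar\beta_0$ with coverage at least $1-\alpha-o(1)$, uniformly and over all $\|\bar f\|\le1$, has length at least $\{1-o(1)\}\ell_N$. This holds even if loadings and variances are known.*

*(ii) Suppose Assumption 6 also holds. Take $\Omega^2=\log N-\log\log N$ and $\gamma=(\log N)^{-1/8}$. Then*

$$
\hat\beta_0\pm(1+\gamma)\,Q_\alpha(\hat B,\hat\sigma_0)/T_1^{1/2}
$$

*has coverage at least $1-\alpha-o(1)$ uniformly, and length $\{1+o_p(1)\}\ell_N$.*

Unknown interference thus acts exactly like a bias of size $B_N/T_1^{1/2}$. For a common time effect, with $r=1$, $\lambda_i=1$ and donor variance $\sigma^2$,

$$
B_N=\frac{\sigma}{(\log N)^{1/2}}\arcsin\frac{p}{1-p}.
$$

Letting $\sigma_0$ be negligible shows that this is also the exact asymptotic minimax error for the null location in Efron's model.

The theorem has three further consequences.

1. For a single treated unit with fixed $\sigma_0$, we have $\ell_N\sim2z_{\alpha/2}\sigma_0/T_1^{1/2}$. This is the length available to an oracle who knows the factors.
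2. If unit $0$ averages $J$ treated units with bounded variances and $J/\log N\to\infty$, then $\ell_N\sim\kappa/(T_1\log N)^{1/2}$. Further treated units no longer help.
3. As $p\downarrow0$, the relation $c(u)\sim|u|$ and duality give $\kappa/(2p)\to\min\{\|w\|_\infty:\int w(x)x\,d\mu=\lambda_0\}$. The cost of interference is set by the most evenly spread synthetic control.

A fixed monotone M-estimator, such as the large-$N$ estimator of He et al. (2024), does not attain this precision when $T_1$ is fixed. In the location model, sending $pN$ effects to $+\infty$ adds a nonzero constant to its limiting estimating equation.

### 5.2 Unknown error distributions

The pre-intervention period can also supply the error laws. Split it into $\lfloor T_0/T_1\rfloor$ disjoint windows of length $T_1$. In each window, regress the analogues of the $Z_i$ on $\hat x_i=\hat\lambda_i/\hat\sigma_i$ by least squares. Let $\chi_i$ be the empirical characteristic function of the residuals of donor $i$.

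**Assumption 7.** The errors are independent, and identically distributed over time within each unit. The characteristic functions of $T_1^{1/2}\bar\varepsilon_i/\sigma_i$, $i\ge1$, are bounded away from zero in modulus on each compact set, uniformly in $i$ and $N$.

The second condition holds for all Gaussian scale mixtures and all infinitely divisible laws, since the modulus is then at least $e^{-\omega^2/2}$. Skewed and discrete errors are allowed, and their laws may differ across units.

**Theorem 4.** *Suppose Assumptions 5–7 hold, and use (2) with a sufficiently small fixed $\gamma$. There is a constant $C$ such that, for every fixed $\Omega>0$,*

$$
P\big(T_1^{1/2}|\hat\beta_0-\bar\beta_0-\bar\varepsilon_0|>C/\Omega\big)\to0
$$

*uniformly. Hence $\hat\beta_0-\bar\beta_0=\bar\varepsilon_0+o_p(T_1^{-1/2})$ uniformly if $\Omega\to\infty$ slowly enough.*

He et al. (2024) obtain this expansion with $o(N)$ large effects when $T_1$ is fixed, and with $o(NT_1^{-1/2})$ when $T_1\le T_0$ grows. Theorem 4 allows any fraction below one half for loadings in general position. Their conditions permit dependent errors, which Assumption 7 does not.

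## 6 Discussion

One cost function governs the precision of synthetic control under a bound on interference. For a few affected donors, it reduces to deleting twice as many. For a constant fraction, it gives the exact minimax length.

Several limitations remain. Theorem 2 treats the loadings as known, its constant can grow exponentially in $r$, and its two bounds separate where $W$ changes abruptly near $2s$. Theorems 2–4 require independent errors. Some condition on their characteristic functions is unavoidable, because band-limited errors rule out consistency even in the location model (Diakonikolas et al., 2026b). Convergence in Theorem 3 is logarithmic, and we have not studied computation or finite-sample performance. The exact constant for $N^{1/2}\ll s\ll N$ is open.

# Supplementary Material

## A Proof of Theorem 1

(i) The loadings outside each $U$ span $\mathbb R^r$. The weights are therefore continuous in the estimates. They are also invariant to $R$, so $\hat w_U\to w_U$ in probability.

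For a window $J$ of length $T_1$, let $\hat M_J$ be the maximum in Step 2 computed from the untreated outcomes. Let $M_J=\max_U|\bar\varepsilon_{0,J}-\sum_iw_{U,i}\bar\varepsilon_{i,J}|$, with distribution function $F$. Since $w_U$ reproduces $\lambda_0$ and the factors are bounded,

$$
|\hat M_J-M_J|\le o_p(1)(1+\|\bar\varepsilon_J\|),
$$

with the same $o_p(1)$ term for all $J$.

By the ergodic theorem, the empirical distribution function in Step 2 converges pointwise to $F$ in probability. Thus $\hat q=O_p(1)$, and $P(\hat q>q)\to1$ whenever $F(q)<1-\alpha$. Also $\hat M_{\rm post}$ converges in distribution to $F$. Continuity of $F$ gives $\liminf P(\hat M_{\rm post}\le\hat q)\ge1-\alpha$.

This event does not involve the effects. On it, if $A$ contains all affected donors, then $|\hat\beta_U-\bar\beta_0|\le\hat q$ for every $U\supset A$. This proves coverage. Two points of $\hat{\mathcal I}$ arising from $A$ and $A'$ both lie in the interval of any $U\supset A\cup A'$, which bounds the diameter.

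(ii) Choose $\delta$ with $\lambda_0^\top\delta\ne0$ that is orthogonal to the loadings of $\max(N-2s,0)\le r-1$ donors. Split the other donors into sets $A,A'$ of size at most $s$. Consider two post-intervention specifications:

- factors $f_t$, with effects $\lambda_i^\top\delta$ on $A\cup\{0\}$ and zero elsewhere;
- factors $f_t+\delta$, with effects $-\lambda_i^\top\delta$ on $A'$ and zero elsewhere.

They produce the same outcomes, and $\delta$ can be rescaled freely. ∎

## B Proof of Proposition 1

We use a standard maximal inequality. Let $\xi_1,\dots,\xi_N$ be independent and centered, and let $\mathcal H$ be a family of index sets with VC dimension at most $d$. Then

$$
E\max_{H\in\mathcal H}\Big|\sum_{i\in H}\xi_i\Big|\le C\Big(d\sum_iE|\xi_i|^2\Big)^{1/2}. \tag{S.1}
$$

This follows from symmetrization, Dudley's bound conditional on the $\xi_i$, and the VC covering bound (van der Vaart and Wellner, 1996, Lemma 2.3.6, Corollary 2.2.8 and Theorem 2.6.4). For complex variables, apply it to the real and imaginary parts.

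Since $S(h,g)=-S(g,h)$, any two retained points satisfy $D(h-g)\le k$. This proves the length bound.

For coverage, first let the true $g$ be rational, and put $\delta=h-g$. Omitting the index $i$,

$$
\frac{e^{\iota\omega\{Z-x^\top(g+h)/2\}}}{\chi(\omega)}=e^{\iota\omega(b-v/2)}\Big[1+\Big\{\frac{\varphi(\omega)}{\chi(\omega)}-1\Big\}+\frac{\exp(\iota\omega e)-\varphi(\omega)}{\chi(\omega)}\Big].
$$

We bound the contributions of the three terms to $S(g,h)$.

*First term.* Donor $i$ contributes $\operatorname{sgn}(v)\sin\{\omega(b-v/2)\}/\{1+\sin(\omega|v|/2)\}$. This equals $-c(\omega v)/2$ at $b=0$, is $\Omega_i$-Lipschitz in $b$, and never exceeds $1-c(\omega v)/2$.

Moreover, $c(\omega_iv_i)\ge\rho\,c(\Omega_iv_i)$. Indeed, either $\omega_i=\Omega_i$, or $\omega_i|v_i|>\rho\pi$ and then $c(\omega_iv_i)\ge\rho$. The total contribution is therefore at most

$$
-\rho D(\delta)/2+\sum_i\min(1,\Omega_i|b_i|).
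$$

*Second term.* It contributes at most $N\tau$.

*Third term.* For $j\ge0$ and $\omega=\rho^j\Omega_i$, let $\xi_{ij}=e^{\iota\omega b_i}\{\exp(\iota\omega e_i)-\varphi_i(\omega)\}/\chi_i(\omega)$. These variables are centered and independent over $i$, and $E|\xi_{ij}|^2\le\rho^{2j}V_i$. The contribution is

$$
\mathcal E(\delta)=\operatorname{Im}\sum_{j\ge0}\sum_i\xi_{ij}\,k_j(\rho^j\Omega_ix_i^\top\delta),\qquad k_j(u)=\frac{\operatorname{sgn}(u)e^{-\iota u/2}}{1+\sin(|u|/2)}1(|u|\in E_j),
$$

where $E_0=(0,\pi]$ and $E_j=(\rho\pi,\pi]$ for $j\ge1$.

Each $k_j$ is piecewise smooth and compactly supported, with total variation at most an absolute constant. It is therefore an integral of indicators of open or closed half-lines against a complex measure of bounded total variation. So the $j$th inner sum is at most $C\max_H|\sum_{i\in H}\xi_{ij}|$ in modulus, where $H$ ranges over the sets cut from the points $\Omega_ix_i$ by affine half-spaces. This family has VC dimension at most $r+1$. Summing (S.1) over $j$ gives

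$$
E\sup_\delta|\mathcal E(\delta)|\le C\Big(r\sum_iV_i\Big)^{1/2}\Big/(1-\rho).
$$

Whenever $D(\delta)>k$, we have $S(g,h)\le-\Delta+\mathcal E(\delta)$. Markov's inequality now gives the claim.

For general $g$, take rational $g_n\to g$ and absorb $x_i^\top(g-g_n)$ into $b_i$. The resulting margins tend to $\Delta$. Since $I$ is closed, $P(\lambda_0^\top g\in I)\ge\limsup_nP(\lambda_0^\top g_n\in I)$. ∎

## C Proof of Theorem 2 and Corollary 1

### C.1 Two lemmas

The best frequency for a donor depends on the unknown shift $\delta$. The first lemma shows that one set of cutoffs serves all shifts, at a price free of $N$ and of the loadings. Its proof uses maximal-volume bases (Awerbuch and Kleinberg, 2008) and repeated peeling (Agarwal et al., 2008).

**Lemma S.1.** *Let $m>0$, $k\ge1$ and $\eta\in(0,1)$. There are cutoffs with $\sum_i(e^{\Omega_i^2}-1)\le C(r,\eta)\,mk$ such that $\Psi_m(\delta)\ge k$ implies $D(\delta)\ge(1-\eta)^2k$.*

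*Proof.* Put $\omega(v)=\min\{\nu_m(v),\pi/|v|\}$, so that $\psi_m(v)=c\{\omega(v)v\}$. With $\omega=\omega(v)$,

$$
(e^{\omega^2}-1)^2=(e^{2\omega^2}-1)\tanh(\omega^2/2)\le m^2v^2\omega^2/2 .
$$

Since $\omega|v|\le\pi\psi_m(v)$, it follows that

$$
e^{\omega(v)^2}-1\le3m\,\psi_m(v). \tag{S.2}
$$

In particular, $\omega(v)\le\bar\Omega:=\{\log(1+3m)\}^{1/2}$. Choose $u_0>0$ such that $c(u)\ge(1-\eta)u$ on $[0,u_0]$, and put $n=\lceil k/c(u_0/r)\rceil$.

*Heavy donors.* In each of $n$ rounds, remove from the remaining $x_i$ a basis of their span that has maximal volume. Call the removed donors heavy and give them the cutoff $\bar\Omega$. There are at most $rn$ of them. Call the other donors light. By Cramer's rule, every light $x_i$ is a combination of each removed basis with coefficients in $[-1,1]$.

*Light donors.* Define the seminorm

$$
\|\delta\|_*=\max\Big\{\sum_{i\ \rm light}\omega_i|x_i^\top\delta|:\ 0\le\omega_i\le\bar\Omega,\ \sum_{i\ \rm light}(e^{\omega_i^2}-1)\le3mk\Big\}.
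$$

Modulo its kernel, its unit sphere has an $\eta$-net of at most $(3/\eta)^r$ points. Choose a maximizing vector $(\omega_i)$ for each net point. Let the light cutoffs be the coordinatewise maximum of these vectors, or zero if the seminorm vanishes. The triangle inequality gives

$$
\sum_{i\ \rm light}\Omega_i|x_i^\top\delta|\ge(1-\eta)\|\delta\|_*\quad\text{for all }\delta.
$$

Also $\sum_i(e^{\Omega_i^2}-1)\le3mrn+3mk(3/\eta)^r$, as required.

*The implication.* Both $\Psi_m$ and $D$ are continuous and nondecreasing along rays, so we may assume $\Psi_m(\delta)=k$. Write $v_i=x_i^\top\delta$.

If $\bar\Omega|v_i|\ge u_0$ for some light $i$, then each removed basis contains a donor $j$ with $\bar\Omega|v_j|\ge u_0/r$. Hence $D(\delta)\ge n\,c(u_0/r)\ge k$.

Otherwise $\Omega_i|v_i|<u_0$ for all light $i$. By (S.2), the vector $(\omega(v_i))$ is feasible in the definition of $\|\delta\|_*$. Therefore

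$$
\sum_{i\ \rm light}c(\Omega_iv_i)\ge(1-\eta)^2\|\delta\|_*\ge(1-\eta)^2\sum_{i\ \rm light}\psi_m(v_i).
$$

Heavy donors satisfy $c(\bar\Omega v_i)\ge\psi_m(v_i)$. Adding the two parts completes the proof. ∎

The second lemma constructs the least favorable interference. It rests on the classical interpolation behind Bernstein-type inequalities for band-limited functions (Boas, 1954, Chapter 11).

**Lemma S.2.** *For every $w\ge0$ there is a random variable $\xi_w$ with $P(\xi_w\ne w)=c(2w)/2$ such that $\omega\mapsto E\sin(\omega\xi_w)$ is $\pi$-Lipschitz and vanishes on $[-1,1]$. In particular, $\xi_w$ and $-\xi_w$ have the same characteristic function on $[-1,1]$.*

*Proof.* If $w=0$ or $w\ge\pi/2$, take $\xi_w=\pm w$ with equal probabilities.

Otherwise put $y_j=(j+\frac12)\pi$ for $j\ge0$. The functions $\sin(y_j\omega)$ form an orthonormal basis of the odd functions in $L^2[-1,1]$. The coefficients of $\sin(w\omega)$ are

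$$
a_j=\frac{\sin(y_j-w)}{y_j-w}-\frac{\sin(y_j+w)}{y_j+w}=(-1)^j\frac{2w\cos w}{y_j^2-w^2}.
$$

The series $F(\omega)=\sum_ja_j\sin(y_j\omega)$ converges uniformly. It equals $\sin(w\omega)$ on $[-1,1]$ and satisfies $F(\omega+2)=-F(\omega)$, so it is $w$-Lipschitz. Evaluating it at $\omega=1$ gives $\sum_j|a_j|=\sin w$.

Give $\xi_w$ mass $1/(1+\sin w)$ at $w$ and mass $|a_j|/(1+\sin w)$ at $(-1)^{j+1}y_j$. Then $E\sin(\omega\xi_w)=\{\sin(w\omega)-F(\omega)\}/(1+\sin w)$, which has the stated properties. ∎

### C.2 The upper bound

Choose $\eta'$ with $(1-\eta')^2(2+\eta)>2+\eta/2$. For $K\ge1$, take the cutoffs from Lemma S.1 with parameters $s/K$, $(2+\eta)s$ and $\eta'$. Run the procedure with $k=(2+\eta/2)s$ and $\rho=(2+\eta/4)/(2+\eta/2)$.

In Proposition 1 we then have $\Delta\ge\eta s/8$ and $\sum_iV_i\le C(r,\eta)s^2/K$. So $I$ misses $\lambda_0^\top g$ with probability at most $\eta\alpha$ once $K=K(r,\alpha,\eta)$ is large.

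If $D(\delta)\le k$, then $\Psi_s(\delta/K)\le\Psi_{s/K}(\delta)<(2+\eta)s$. Hence $2\hat B\le K\,W((2+\eta)s)$. A union bound with the event $|e_0|>z_{(1-\eta)\alpha/2}$ finishes the proof.

### C.3 The lower bound

The bound $2z_{\alpha/2}\sigma_0$ is the minimax length when $g$ is known.

For the other bound, consider the two hypotheses

$$
g=\pm\delta/(2K),\qquad\theta=\mp\lambda_0^\top\delta/(2K).
$$

They give $Z_0$ the same law. Equip each with a prior on $b$ that violates the sparsity bound with probability at most $q$. If the resulting laws of the donors are at total variation distance less than $1-2\alpha-2q$, then $L^*\ge|\lambda_0^\top\delta|/K$. Otherwise a shorter interval would separate the two laws too well.

Total variation is at most the Hellinger distance $H$, where $H^2=\int(p_+^{1/2}-p_-^{1/2})^2$, and $H^2$ is subadditive over products.

Write $\psi=\psi_s(v)$ and $\nu=\nu_s(v)$. If $s|v|\le3$, then $\nu\ge s|v|/3$, and so

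$$
v^2\le3\pi\psi/s. \tag{S.3}
$$

If $s|v|>3$ and $\psi<1$, then

$$
\nu>1,\qquad |v|\le|v|\nu\le\pi\psi. \tag{S.4}
$$

In either case, $\psi<1$ implies $v^2\le\pi^2\psi$.

*Bounded $s$.* Let $|U|\le2s$ and $\sum_{i\notin U}(x_i^\top\delta)^2\le1$. Split $U$ into two sets of size at most $s$. Place effects on one set under each hypothesis, so that the means agree on $U$. The total variation distance is then at most $1/K$. By least squares duality,

$$
L^*\ge \mathrm{se}(2s)/C(\alpha).
$$

If $\Psi_s(\delta)<2s+1$, the set $U=\{i:\psi_s(x_i^\top\delta)=1\}$ has at most $2s$ elements. Moreover, $\sum_{i\notin U}(x_i^\top\delta)^2\le\pi^2(2s+1)$. Thus

$$
W(k)\le\pi(2s+1)^{1/2}\,\mathrm{se}(2s)\qquad(k<2s+1).
$$

These two displays prove the lower bound for $s$ below any fixed $s_0$. Together with the upper bound at $\eta=1/(2s)$, they also prove Corollary 1.

*Large $s$.* Let $\Psi_s(\delta)\le(2-\eta)s$ and $K\ge48$. For a given donor, write $v=x_i^\top\delta$ and $w=|v|/(2K)$. Under the two hypotheses, we give $Z_i$ the random mean $\pm\operatorname{sgn}(v)X$, independently across donors. Then $b_i=0$ when $X=w$. There are three cases.

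(a) If $s|v|\le3$, take $X=w$. By (S.3), $H^2\le w^2\le3\pi\psi/(4K^2s)$.

(b) If $s|v|>3$ and $\psi=1$, take $X=\pm w$ with equal probabilities. Then $H=0$.

(c) If $s|v|>3$ and $\psi<1$, put

$$
\Omega=K\nu/2,\qquad A=\Omega/24,\qquad w'=A\arcsin(w/A),\qquad X=A\sin\{\xi_{\Omega w'}/(A\Omega)\}.
$$

By (S.4), $A\ge1$ and $w\le\psi<1$, so $w'$ is well defined and $w'\le2w$. Hence

$$
P(X\ne w)\le c(4\Omega w)/2=\psi/2 .
$$

For $j\le A\Omega=24A^2$, the power $X^j$ is a trigonometric polynomial in $\xi_{\Omega w'}$ with frequencies in $[-1,1]$. By Lemma S.2, the moments $m_j^\pm=E(\pm X-w)^j$ agree for these $j$. For larger $j$,

$$
|m_j^+-m_j^-|\le(2w)^j+\psi(2A)^j\le2\psi(2A)^j .
$$

The density of $X+e_i$ is at least half the $\mathcal N(w,1)$ density. Expanding in Hermite polynomials, as in Cai and Low (2011), gives

$$
H^2\le2\sum_j\frac{(m_j^+-m_j^-)^2}{j!}\le8\psi^2\sum_{j>24A^2}\Big(\frac{4eA^2}{j}\Big)^j\le16\,\psi^2\,2^{-K^2\nu^2/96}.
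$$

Since $s|v|\le e^{\nu^2}$, we have $\psi\le|v|\nu\le\nu e^{\nu^2}/s$. Therefore

$$
H^2\le\frac{16\psi}{s}\sup_{\nu\ge1}\nu e^{\nu^2}2^{-K^2\nu^2/96}.
$$

In all three cases, $P(b_i\ne0)\le\psi/2$ and $H^2\le\epsilon_K\psi/s$, where $\epsilon_K\to0$ as $K\to\infty$. The squared Hellinger distance between the joint laws is at most $2\epsilon_K$.

The number of nonzero $b_i$ has mean at most $(1-\eta/2)s$ and variance at most $s$. By Chebyshev's inequality, $q\le4/(\eta^2s)$. Taking $K$ and $s_0$ large in terms of $(\alpha,\eta)$, and then the supremum over $\delta$, completes the proof. ∎

## D Proofs for the large-$N$ setting

Put $\Gamma(\delta)=\int c(x^\top\delta)\,d\mu$. Along each ray, $\Gamma$ is concave and nondecreasing, with limit greater than $2p$. Two facts follow. By compactness of the unit sphere,

$$
\min_{\|\delta\|=M}\Gamma(\delta)>2p\quad\text{for some }M, \tag{S.5}
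$$

so $0<\kappa<\infty$. By concavity,

$$
\Gamma(\delta)\le2p\text{ and }0\le u<1\quad\text{imply}\quad\Gamma(u\delta)<2p. \tag{S.6}
$$

The quantile $Q_\alpha(B,\sigma)$ is homogeneous of degree one in $(B,\sigma)$, and it is jointly continuous in $(\alpha,B,\sigma)$. For $\alpha<1/2$ it is nondecreasing in $B$ and $\sigma$.

### D.1 Proof of Theorem 3(i)

Fix $\delta$ with $\Gamma(\delta)<2p$ and $\lambda_0^\top\delta>0$. Choose $\eta>0$ with $\Gamma(\delta)/2+\eta<p$. Put $\Omega^2=\log N+\log\log N$, and consider $g=\pm\delta/(2\Omega)$.

*The priors.* Draw the means of the donors independently. With $v_i=x_i^\top\delta$, the mean of $Z_i$ is $\pm\operatorname{sgn}(v_i)\xi_{|v_i|/2}/\Omega$ with probability $1-\eta$. With probability $\eta$ it is standard Cauchy. Then $P(b_i\ne0)\le c(v_i)/2+\eta$, so the sparsity bound holds with probability tending to one.

*The two laws are close.* The Cauchy component makes both densities of $Z_i$ at least $\eta/\{C(1+z^2)\}$. Let $d_i$ be their difference. By Lemma S.2, its Fourier transform $\hat d_i$ vanishes on $[-\Omega,\Omega]$ and is absolutely continuous, with

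$$
|\hat d_i(\omega)|+|\hat d_i'(\omega)|\le C(1+|\omega|)e^{-\omega^2/2}.
$$

By Plancherel's identity,

$$
H^2\le\frac C\eta\int(1+z^2)d_i(z)^2\,dz\le\frac C\eta\int_\Omega^\infty\omega^2e^{-\omega^2}d\omega\le\frac C\eta\,\Omega e^{-\Omega^2}=o(1/N),
$$

uniformly in $i$. The two joint laws of the donors are thus at total variation distance $o(1)$.

*The Bayes problem.* Choose the sign uniformly. Independently, give $\lambda_0^\top g+\theta$ a centered normal prior. At a cost of $o(1)$ in coverage, which does not depend on this prior, we may treat the donors as independent of the sign.

The posterior of $\theta$ is then an equal mixture of $\mathcal N(m\pm B,\sigma^2)$, where $B=\lambda_0^\top\delta/(2\Omega)$. Here $\sigma\uparrow\sigma_0$ as the prior variance grows. An interval with center $m+\sigma u$ and half-length $h$ has posterior probability

$$
\tfrac12\{\Phi(a+u)+\Phi(a-u)\}+\tfrac12\{\Phi(a'+u)+\Phi(a'-u)\}-1,\qquad a=\frac{h-B}\sigma,\quad a'=\frac{h+B}\sigma.
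$$

If $a<0$, this is at most $1/2$. If $a\ge0$, it is largest at $u=0$.

Let the prior variance tend to infinity for each $N$. Coverage $1-\alpha-o(1)$ then requires

$$
h\ge Q_{\alpha+o(1)}(B,\sigma_0)=\{1-o(1)\}\,Q_\alpha(B,\sigma_0).
$$

The equality holds uniformly in $\sigma_0$, by homogeneity and continuity. By (S.6), $\lambda_0^\top\delta$ can be taken arbitrarily close to $\kappa$. ∎

### D.2 Proof of Theorem 3(ii)

Rotate the true parameters so that $R$ is the identity, and condition on the pre-intervention data. The feasible observations satisfy $Z_i=\hat x_i^\top g+b_i+e_i$, where

$$
b_i=T_1^{1/2}\{\bar\beta_i+(\lambda_i-\hat\lambda_i)^\top\bar f\}/\hat\sigma_i,\qquad e_i\sim\mathcal N(0,\sigma_i^2/\hat\sigma_i^2).
$$

By Assumption 6, the maximum of $\Omega|b_i|$ over unaffected donors is $o_p(1/\log N)$. With probability tending to one, Proposition 1 applies with

$$
\tau=O_p\{(\log N)^{3/2}T_0^{-1/2}\}=o_p(\gamma),\qquad V_i=2e^{\Omega^2}=2N/\log N,\qquad \Delta\ge\gamma N/2 .
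$$

None of these bounds depends on the effects. The conditional probability that $I$ misses $\hat\lambda_0^\top g$ is at most $C\gamma^{-2}(\log N)^{-1/2}\to0$.

The functions $\delta\mapsto D(\delta/\Omega)/N$ converge to $\Gamma$ in probability, uniformly on compact sets, because $c$ is Lipschitz. They are nondecreasing along rays, and $k/N\to2p$. By (S.5) and (S.6), $2\Omega\hat B\to\kappa$ in probability. This gives the asserted length.

For coverage, write $\hat\theta-\theta=\sigma_0e_0+\mathcal B$, where

$$
\mathcal B=\{\hat\lambda_0^\top g-\operatorname{mid}(I)\}+(\lambda_0-\hat\lambda_0)^\top g .
$$

The last term is $o_p\{(\log N)^{-3/2}\}=o_p(\gamma\hat B)$. So, with probability tending to one uniformly, $|\mathcal B|\le(1+\gamma)\hat B$ and $\sigma_0\le(1+\gamma)\hat\sigma_0$. On this event,

$$
(1+\gamma)Q_\alpha(\hat B,\hat\sigma_0)\ge Q_\alpha(|\mathcal B|,\sigma_0).
$$

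Since $e_0$ is independent of $(\mathcal B,\hat B,\hat\sigma_0)$, the coverage claim follows. ∎

### D.3 Proof of Theorem 4

Again take $R$ to be the identity. Let $e_{il}$ be the standardized error average of donor $i$ in window $l$, and let $\varphi_i^0$ be its characteristic function. We first show that

$$
\max_i\sup_{0\le\omega\le\Omega}|\chi_i(\omega)-\varphi_i^0(\omega)|=o_p(1). \tag{S.7}
$$

The number of windows is of larger order than $\log N$. By the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound, the empirical distribution functions of $(e_{il})_l$ converge to their population counterparts, uniformly in the argument and in $i$. The $e_{il}$ have unit variance, so their laws are uniformly tight. Hence (S.7) holds with the errors in place of the residuals.

The response in window $l$ is $\hat x_i^\top g_l+e_{il}+d_{il}$ for some $g_l\in\mathbb R^r$. Here $|d_{il}|\le\epsilon_N(1+|e_{il}|)$, and $\epsilon_N=o_p(1)$ also bounds $\max_i\|\hat x_i-x_i\|$. By Assumption 5, $N^{-1}\sum_i\hat x_i\hat x_i^\top$ has a positive definite limit. With probability tending to one, every residual in window $l$ therefore differs from $e_{il}+d_{il}$ by at most

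$$
C\Big\|N^{-1}\sum_jx_je_{jl}\Big\|+C\epsilon_N\Big(1+N^{-1}\sum_j|e_{jl}|\Big).
$$

The average of this bound over $l$ is $o_p(1)$. The terms $d_{il}$ are negligible by uniform tightness of the empirical laws. This proves (S.7).

Condition on the pre-intervention data. The feasible post-intervention errors are independent, with characteristic functions $\varphi_i^0(\omega\sigma_i/\hat\sigma_i)$. Each $\varphi_i^0$ is 1-Lipschitz and satisfies $1-|\varphi_i^0(\omega)|^2\le\omega^2$. By (S.7) and Assumption 7, Proposition 1 applies with $\tau=o_p(1)$ and $\max_iV_i=O_p(1)$. As in Section D.2, $\Delta\ge\gamma N/2$ with probability tending to one. So $I$ contains $\hat\lambda_0^\top g$ with probability tending to one, uniformly.

Take $\gamma$ so small that $2(p+\gamma)/(1-\gamma)$ lies below the minimum in (S.5). Then $2\hat B\le M\|\hat\lambda_0\|/\Omega$ with probability tending to one. Together with $(\lambda_0-\hat\lambda_0)^\top g=o_p(1)$, this proves the first claim. The second follows by a diagonal argument. ∎
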